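# The Complexity of Finding Succinct Solutions under a Binary Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of deciding whether a planning instance, an LTL formula, or a QBF has a solution represented by circuits of size at most $k$, where $k$ is in binary. These problems were known to be PSPACE-hard. We prove two results without assumptions. For three representations of plans without repeated states, the problem is as hard as verifying, in polynomial space, a witness circuit whose size is the circuit complexity of QBF validity. The upper bound and the lower bound (under Turing reductions) agree up to a polynomial in that size. For the next state representation of LTL models, the problem is NEXP-complete. Under worst-case circuit lower bounds of the form $2^{n^\varepsilon}$, specified for each case, every remaining version is complete for NEXP, for AEXP(poly), or for EXPSPACE.

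# 1 Introduction

Solutions of PSPACE-complete problems are often too large to be written down. They are trees for Quantified Boolean Formulae (QBF), and sequences for planning and Linear Temporal Logic (LTL). A circuit may describe such an object in much less space.

Liberatore [Lib05] studied the problem of deciding whether an instance has a solution described by circuits of size at most $k$. For unary $k$, he showed that each version is complete for $\Sigma_2^p$ or for PSPACE. For binary $k$, he proved PSPACE-hardness. He also showed that EXPTIME-hardness for QBF or planning would separate P from PSPACE, and left membership in EXPTIME open.

The obstacle is that a solvable instance of these two problems always has a solution computable in polynomial space. A large bound can therefore matter only to the extent that PSPACE needs large circuits. Our main result shows that, for three of the four representations of plans, this is the only obstacle.

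Let $s(n)$ be the circuit complexity of QBF validity. Let $\mathrm W(t)$ be the class of problems that can be verified in polynomial space with oracle access to a witness circuit of size $t$. This class is PSPACE for polynomial $t$ and grows to NEXP for exponential $t$. We prove, with no assumption, that the planning problem is in $\mathrm W(s(n^c)^c)$ and is hard for $\mathrm W(s(n^d)^{1/c})$, for a fixed $c$ and every $d$.

One consequence concerns the open question. The problem is in EXPTIME if and only if PSPACE $\subseteq$ P/poly, unless all of NP can be solved on infinitely many input lengths within one fixed time bound $2^{n^b}$.

Table 1 lists the results. Each assumption says that a problem needs circuits of size $2^{n^\varepsilon}$ in the worst case, for some $\varepsilon>0$ and all large $n$:

**(D)** QBF validity;

**(O)** QBF validity, for circuits with SAT gates;

**(C)** finding a collision of a given length-halving circuit.

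| Solution | Representation | Complexity, $k$ in binary | Assumption |
|---|---|---|---|
| plan | next state, next action, time/action | in $\mathrm W(s(n^c)^c)$; Turing-hard for $\mathrm W(s(n^d)^{1/c})$ | none |
| plan | the same three | NEXP-complete | (D) |
| plan, states may repeat | time/action | EXPSPACE-complete | (O) |
| LTL model | next state | NEXP-complete | none |
| LTL model | time/state | AEXP(poly)-complete | (O) |
| QBF model | directional | NEXP-complete | (C) |
| plan | time/state | NEXP-complete | (C) |

Table 1: The results. Plans have no repeated states unless otherwise noted.

The idea behind the first three lines and the fifth is that a planning instance or an LTL formula can compute functions that a small circuit cannot. The instance can thus keep a secret from its own solution. We use the secret to force the solution to give the same answers in different places. This method does not apply to the last two lines, where the solution must itself produce every intermediate value. There we only adapt Kilian's argument system [Kil92], and we do not know whether (D) suffices.

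Later work on succinct solutions has mostly asked whether small ones always exist. Bäckström and Jonsson [BJ12] did so for plans, and Fearnley, Peled, and Schewe [FPS15] for temporal specifications. Size-bounded policies of Markov decision processes are studied in [Lib04]. Completeness for exponential classes, including AEXP(poly), is known for memoryless strategies in succinct systems [HMMT26]; that setting has imperfect information and no size bound. The link between hardness of circuit minimization and circuit lower bounds goes back to [KC00], and Huang, Ilango, and Ren [HIR23] used argument systems to prove hardness of minimization problems.

# 2 Preliminaries

## 2.1 QBF, Planning, and LTL

Circuits have binary and/or gates, negations, and constants. The size of a circuit counts its inputs, gates, and outputs. The size of a solution is the total size of its circuits. We use the representations of [Lib05].

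**QBF.** A model of $\forall X_1\exists Y_1\cdots\forall X_n\exists Y_n.E$ consists of circuits computing each $Y_i$ from $X_1,\dots,X_i$ so that $E$ is always true.

**Planning.** An instance has boolean variables, an initial state, a goal state, and actions given as circuits from states to states. A plan leads from the initial state to the goal. It is represented by a circuit mapping times to states, times to actions, states to next states, or states to next actions. As in [Lib05], plans have no repeated states; Section 4.2 drops this requirement.

**LTL.** A model is given by an initial part and a period. Both are in the time/state representation, or both are in the next state representation. The latter is only defined for sequences without repetitions.

The *bounded problem* asks whether an instance has a solution of size at most $k$, with $k$ in binary. Reductions are polynomial-time many-one unless we say otherwise. AEXP(poly) is alternating time $2^{n^{O(1)}}$ with polynomially many alternations.

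A family of 3CNF formulae $\varphi_x$ is *explicit* if $\varphi_x$ has $K$ variables and $K^2$ clauses, where $\log_2 K$ is an integer polynomial in $|x|$, and clause $j$ is computable from $x$ and $j$ in polynomial time. Unused variables and repeated clauses are allowed. By the succinct form of the Cook–Levin theorem [PY86], every $L\in$ NEXP has an explicit family such that $x\in L$ if and only if $\varphi_x$ is satisfiable.

## 2.2 Succinct Witnesses

Let $H(y)=1$ if $y$ encodes a valid QBF, and $H(y)=0$ otherwise. The encoding ignores trailing zeros. Let $s(m)$ be the least size of a circuit computing $H$ on $m$ bits. Then $s$ is nondecreasing, and $m\le s(m)\le 2^{2m}$ for large $m$. A polynomial-space function with polynomially many output bits has circuits of size $s(n^{O(1)})^{O(1)}$. We define $s^*(m)$ in the same way for circuits with SAT gates, whose fan-in counts towards the size.

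An *oracle system* $S$ consists of a circuit $\delta:\{0,1\}^p\times\{0,1\}\to\{0,1\}^p$, a string $u_0\in\{0,1\}^p$, and a number $p'\le p$. The *query* $q(u)$ is made of the first $p'$ bits of $u$. Given an oracle $f:\{0,1\}^{p'}\to\{0,1\}$, let $u_{i+1}=\delta(u_i,f(q(u_i)))$. The system *accepts* $f$ if the last bit of $u_{2^p}$ is 1. A polynomial-space machine making polynomially long queries is, on each input, an oracle system of polynomial size.

**Definition 1** *A language $L$ is in $\mathrm W(t)$ if there is a polynomial-time map $x\mapsto S_x$ such that:*

1. *if $x\in L$, then $S_x$ accepts an oracle that has a circuit of size at most $t(|x|)+|S_x|$;*
2. *if $x\notin L$, then $S_x$ accepts no oracle.*

We may assume that $t$ has integer values. For polynomial $t$ we have $\mathrm W(t)=$ PSPACE, since all witness circuits can be tried. Taking the oracle to be an assignment to $\varphi_x$ shows that $\bigcup_d \mathrm W(2^{n^d})=$ NEXP. Witnesses with small circuits are the "easy witnesses" of [IKW02].

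## 2.3 Keys and Secrets

Given $m$ and $\ell$, a *key* is a tuple $r=(y_1,\dots,y_\ell)$ of $m$-bit strings. Its *secret* is
$$\Gamma(r)=H(y_1)\cdots H(y_\ell),$$
which we also read as a number below $2^\ell$. The secret is computable in polynomial space. This is the generator of [NW94] with disjoint seeds, and the next lemma is the usual combination of the hybrid argument [Yao82] with the minimax argument in [Imp95].

**Lemma 1** *There is a constant $c_0$ with the following property. If $s(m)>c_0\sigma m\ell^2/\eta^2$, then there is a distribution $\mu$ on keys such that every circuit $D$ of size at most $\sigma$ satisfies*
$$\Big|\Pr_{r\sim\mu}[D(r,\Gamma(r))=1]-\Pr_{r\sim\mu,\,e}[D(r,e)=1]\Big|\le\eta ,$$
*where $e$ is uniform in $\{0,1\}^\ell$. The same holds for $s^*$ and circuits with SAT gates.*

*Proof.* Suppose that, for every distribution on $\{0,1\}^m$, some circuit of size $\sigma+O(1)$ agrees with $H$ with probability at least $1/2+\eta/\ell$. By the minimax theorem, some distribution on such circuits has this success probability on every input. The majority of $O(m\ell^2/\eta^2)$ suitably chosen samples then computes $H$ everywhere, contrary to the bound on $s(m)$. Hence there is a distribution $\nu$ on which no such circuit succeeds. Let $\mu=\nu^\ell$.

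Assume that $D$ violates the claim. Replace the bits of $\Gamma(r)$ by random bits one at a time. Some replacement changes the acceptance probability by more than $\eta/\ell$. By fixing the other coordinates, and negating if needed, we obtain $D'$ with
$$\Pr[D'(y,H(y))=1]-\Pr[D'(y,b)=1]>\eta/\ell$$
for $y\sim\nu$ and a uniform bit $b$. Output $b$ if $D'(y,b)=1$, and $1-b$ otherwise. The output is $H(y)$ with probability greater than $1/2+\eta/\ell$. Fixing $b$ contradicts the choice of $\nu$. □

The reductions never need to know $\mu$, because the instances they build go through all keys.

# 3 Succinct Trees

We first deal with the two cases in which the solution computes everything itself. Read every string $h$ of $m^2$ bits as a circuit from $2m$ bits to $m$ bits. Let $\kappa(m)$ be the least size of a circuit that maps every such $h$ to two distinct inputs with the same output. Assumption (C) states that $\kappa(m)\ge2^{m^\varepsilon}$ for all large $m$. The proof below uses hash trees [Mer89] as in [Kil92].

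**Theorem 1** *Under (C), the bounded problem is NEXP-complete for QBFs, even with prefix $\forall\exists\forall\exists$, and for plans in the time/state representation.*

*Proof.* For membership, guess the circuits and check all assignments or all time points.

For hardness, let $\varphi_x$ be an explicit formula with $K$ variables, and let $m\ge|x|$. Given $h$ and an assignment, label the $K$ leaves of a complete binary tree by $0^m$ or $1^m$ according to the assignment. Label every other node by applying $h$ to the labels of its children. Consider
$$\forall h\,\exists R\,\forall j\,\exists\pi\;.\;E .$$
Here $\pi$ names a literal of clause $j$ and lists labels for the siblings on the path from its variable to the root. The condition $E$ says that hashing along this path, from the leaf label that makes the literal true, gives $R$. The internal variables of a circuit for $E$ join the last block.

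If $\varphi_x$ is satisfiable, computing the tree of a fixed satisfying assignment gives a model of size $(Km)^{O(1)}$. Let $k$ be this bound.

Suppose that $\varphi_x$ is unsatisfiable and $M$ is a model. Given $h$, run $M$ on all $j$. Two of the named literals must be complementary. Their paths start from the same leaf with different labels and end in the same $R$. The first node at which they agree gives a collision of $h$. Thus $\kappa(m)\le|M|(Km)^{O(1)}$. Under (C), this implies $|M|>k$ when $m$ is a large enough polynomial in $|x|$.

For planning, use states $(h,j,i,R,\pi)$, where the counter $(h,j,i)$ equals the time and $i$ has more than $|R|+|\pi|$ values. There are two actions, 0 and 1. Action $b$ writes $b$ into bit $i$ of $(R,\pi)$, if this bit exists, except that $R$ is only written when $j=0$. At the last value of $i$, both actions lead to a dead state unless $E$ holds. They then clear $\pi$, and also $R$ if $j$ is the last clause. The last value of the counter is followed by the goal, and the goal by the dead state.

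A model determines the state at each time. Conversely, the states at the last value of $i$ give a model. Both translations change the size by a factor $m^{O(1)}$, so the same argument applies. □

# 4 Succinct Sequences

## 4.1 Planning

### 4.1.1 Programs as Planning Instances

A *program* is a deterministic algorithm with a fixed set of registers. It can read bits one at a time, and can accept or reject. We require that it never loops forever without reading, and that its first instruction is not a read.

A program becomes a planning instance as follows. Choose $\theta$ so that $2^\theta$ exceeds the number of configurations. A state is a configuration together with a clock of $\theta$ bits, initially zero. There are two actions, 0 and 1. Both advance the clock modulo $2^\theta$ and execute one step. A read waits until the clock is zero; action $b$ then stores $b$ in a fixed register. Acceptance leads to the goal. Rejection leads to an absorbing dead state, and so does any action taken in the goal.

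Plans thus correspond to accepting runs, and read number $\tau\ge1$ takes place at time $\tau2^\theta$. If the number of reads is bounded over all runs, no plan repeats a state, since a cycle could be repeated forever.

### 4.1.2 Bounding Matters

We first show that the size of the smallest plans tracks $s$. In Section 4.1, $m$ is sufficiently large and all hidden constants are absolute. We let $a\ge1$ be an integer constant large enough for Lemmas 2–4.

**Lemma 2** *For each of the next state, next action, and time/action representations:*

1. *every solvable instance of size $n$ has a plan of size $s(n^{O(1)})^{O(1)}$;*
2. *one can build in time $m^{O(1)}$ an instance whose least plan size $\lambda$ satisfies $s(m)/m^a\le\lambda\le s(m)m^a$.*

*Proof.* The lexicographically first shortest plan has no repeated states. Its three representing functions are computable in polynomial space. This proves the first claim.

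For the second, take the program that, for each $y\in\{0,1\}^m$ in order, clears all registers except $y$, reads a bit, and rejects unless the bit is $H(y)$. Both the time and the state of this read can be converted to and from $y$ by circuits of size $m^{O(1)}$. □

### 4.1.3 Complexity: Binary Notation

We want a plan to play the role of the oracle of a system. The difficulty is that a plan may answer the same query differently at different times. We show that a small plan cannot.

In the next two lemmas, the input is an oracle system $S$, a number $m\ge|S|$, and a power of two $K$ with $m\le K\le2^m$. A planning instance *simulates* $S$ if:

**(i)** when $S$ accepts an oracle with a circuit of size at most $K$, there is a plan of size at most $K^a$;

**(ii)** when $S$ accepts no oracle, every plan has size at least $s(m)/K^a$.

A next action circuit only sees the current state. We can therefore hide from it everything except the query.

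**Lemma 3** *For the next state and next action representations, an instance that simulates $S$ can be built in time $m^{O(1)}$.*

*Proof.* The program runs $S$ for $2^p$ steps and accepts if $S$ does. At step $i$, in configuration $u$, it obtains the answer to the query by testing $b=0$ and then $b=1$. It uses the first value whose test succeeds, and rejects if both fail.

Let $v=(u,i,b)$ and $\ell=|v|=2p+1$. The test does the following for every key $r$.

1. Copy $q(u)$ into a separate register, replace $v$ by $v\oplus\Gamma(r)$, and clear all registers other than these two and $r$.
2. Read a bit.
3. Recompute $\Gamma(r)$ and restore $v$. If the bit is not $b$, the test fails.

The program has a single read instruction. The state in which a bit is read is therefore a fixed string, apart from the three fields $q(u)$, $r$, and $v\oplus\Gamma(r)$.

For (i), apply the circuit of the oracle to the query register. This is a next action circuit of size $K+m^{O(1)}$. Composing it with the actions gives a next state circuit.

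For (ii), let $C$ represent a plan in either representation, and assume $s(m)>|C|K^a$. Let $\beta(q,r,e)$ be the bit that $C$ supplies in the reading state with fields $q,r,e$. For a next state circuit, this is the bit in the read register of its output. The function $\beta$ is defined whether or not the state occurs in the plan, and has a circuit of size $|C|+m^{O(1)}$.

Take $\mu$ from Lemma 1 with $\eta=1/3$ and $\sigma=|C|+m^{O(1)}$. Define
$$P(q)=\Pr_{r\sim\mu,\,e}[\beta(q,r,e)=1],\qquad f(q)=1\iff P(q)>1/2 .$$

Consider a successful test in the plan, with data $v=(u,i,b)$ and query $q=q(u)$. The circuit $D(r,e)=\beta(q,r,v\oplus e)$ satisfies $D(r,\Gamma(r))=b$ for every $r$. For uniform $e$, it accepts with probability $P(q)$, which does not depend on $v$. Hence $|P(q)-b|\le1/3$, and $b=f(q)$.

All answers used in the plan are thus given by $f$. Since the program accepts, $S$ accepts $f$. □

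A time/action circuit knows the time, so the step number cannot be hidden from it. We instead make it repeat a description of the oracle, and compare the copies at a secret position. Secret checks of this kind are familiar from memory checking [BEG+94].

One key is not enough for this argument: the number of copies may be much larger than $s(m)$, so a small circuit cannot search them for a wrong one. We therefore arrange the copies along the recursion of Savitch [Sav70], and use new keys at every node.

**Lemma 4** *For the time/action representation, an instance that simulates $S$ can be built in time $m^{O(1)}$.*

*Proof.* Let $\Lambda=K^2$ and $\ell=\log\Lambda$. Decode every $w\in\{0,1\}^\Lambda$ as a circuit $C_w$ with $p'$ inputs and $K$ nodes, using $O(\log K)$ bits per node, so that every oracle of size at most $K$ is some $C_w$.

There is a *checker* with $m^{O(1)}$ memory that is given $q$ and accesses single bits of a pair $(w,z)$ of $\Lambda$-bit strings. It returns $C_w(q)$ if $z$ begins with the values of the nodes of $C_w$ on $q$, and rejects otherwise. It checks one node at a time, and needs $O(K\log K)$ accesses. We pad their number to $\Lambda$.

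The procedure $\mathrm{Run}(j,u)$ is meant to return the configuration reached from $u$ in $2^j$ steps. It does the following for every key $r$.

1. Read a string $w$ of $\Lambda$ bits, and remember only its bit $\beta$ in position $\Gamma(r)$.

2. Compute a configuration $u'$.
   - If $j>0$, let $u'=\mathrm{Run}(j-1,\mathrm{Run}(j-1,u))$. Reject unless all strings that these two calls read in their own step 1 have $\beta$ in position $\Gamma(r)$.
   - If $j=0$, read $\Lambda$ pairs $(w',z')$ for each $q\in\{0,1\}^{p'}$, and ignore those with $q\ne q(u)$. Reject unless, among the remaining pairs, all $w'$ have $\beta$ in position $\Gamma(r)$ and all $z'$ agree in that position. Run the checker on $q(u)$, answering its $i$-th access from the $i$-th pair. If it returns $b$, let $u'=\delta(u,b)$.

3. Reject if $u'$ differs from the value obtained for the previous key.

The procedure then returns $u'$. The program accepts if $\mathrm{Run}(p,u_0)$ ends in 1. Each of the $p+1$ levels needs $m^{O(1)}$ memory.

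In an accepting run, a call of level $j$ makes $N_j$ reads, where
$$N_0=2^{\ell m}(\Lambda+2^{p'+1}\Lambda^2),\qquad N_j=2^{\ell m}(\Lambda+2N_{j-1}).$$
The *address* of a read consists of the keys and call numbers on the stack, the current step, and its loop indices. By these formulae, addresses and times can be converted into each other by circuits of size $m^{O(1)}$.

For (i), fix $w$ such that $S$ accepts $C_w$. From the time, compute the address. Output the required bit of $w$, or of the list of node values of $C_w$ on the string $q$ in the address. This circuit has size $K^{O(1)}$. It does not need to know $u$.

For (ii), let $C$ represent a plan, and assume $s(m)>|C|K^a$. A *comparison* is a fixed list of $K^{O(1)}$ pairs of strings read in the plan, whose addresses are fixed except for one key $r$, and whose members the program checks to agree in position $\Gamma(r)$. It *fails* on $r$ if the two strings of some pair differ. Take $\mu$ from Lemma 1 with $\eta=1/(10\Lambda)$ and $\sigma=|C|K^{O(1)}$. We claim:

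$$\text{a comparison fails with probability at most }1/10\text{ over }r\sim\mu. \tag{1}$$

Indeed, let $D(r,e)$ compute the strings using $C$, and accept if some pair differs in position $e$. Since the plan passes all checks, $D(r,\Gamma(r))=0$ for every $r$. If the comparison fails on $r$, then $D(r,e)$ accepts a uniform $e$ with probability at least $1/\Lambda$. Lemma 1 gives (1).

Name each call in the run of the plan by the list $\alpha$ of keys and call numbers leading to it. Let $u_\alpha$ be its argument, and $w(\alpha,r)$ the string it reads in step 1 under key $r$. Its subcalls under key $r$ are $\alpha r1$ and $\alpha r2$. Say that $r$ is *good* for $\alpha$ if:

- at level 0, all $w'$ in the pairs for $q(u_\alpha)$ equal $w(\alpha,r)$, and all $z'$ in these pairs are equal;
- at a higher level, $\Pr_{r'\sim\mu}[w(\alpha ri,r')=w(\alpha,r)]>1/2$ for both $i=1,2$.

At level 0, the string $q(u_\alpha)$ does not depend on $r$, so (1) shows that the good keys have measure at least $9/10$. At a higher level, apply (1) for each fixed $i$ and $r'$, and average over $r'$. By Markov's inequality, the condition for each $i$ is violated by keys of measure at most $1/5$. For every call, the good keys therefore have measure at least $3/5$.

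We now prove by induction on $j$ that, if $r$ is good for a call $\alpha$ of level $j$, then $\alpha$ returns the configuration reached from $u_\alpha$ in $2^j$ steps with oracle $C_{w(\alpha,r)}$. By step 3, the returned value is the one computed under $r$.

At level 0, the checker sees a single pair $(w(\alpha,r),z)$, so its answer is correct. At a higher level, fix $i$. The keys $r'$ with $w(\alpha ri,r')=w(\alpha,r)$ have measure greater than $1/2$, so one of them is good for $\alpha ri$. By induction, both subcalls follow the oracle $C_{w(\alpha,r)}$, and so does $\alpha$.

Applied to the initial call, this shows that $S$ accepts some oracle. □

We can now state the main result. The function $s$ is not known to be easy to compute, but a Turing reduction can estimate it using Lemma 2.

**Theorem 2** *There is a constant $c$ such that the following holds for the next state, next action, and time/action representations of plans without repeated states.*

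1. *The bounded problem is in $\mathrm W(s(n^c)^c)$.*
2. *It is hard for $\mathrm W(t)$ under polynomial-time Turing reductions whenever $t(n)\le s(n^d)^{1/c}$ for some $d$ and all large $n$. The reduction is many-one if $t(n)$ is computable, in binary, in time $n^{O(1)}$.*

*Proof.* Membership: let the instance have $v$ variables. The oracle gives the description of a circuit of size at most $k$, and the value of each of its nodes on every input below $2^v$. The system checks these tables by looping over nodes and inputs. It then follows the represented sequence for fewer than $2^v$ steps, and accepts if this is a plan. Repeated states are detected by running the sequence again. All of this takes polynomial space, and no oracle is accepted on a negative instance. On a positive instance, take a smallest plan. By Lemma 2, its tables have circuits of size $s(n^{O(1)})^{O(1)}$.

Hardness: let $c\ge4a$. Given $L\in\mathrm W(t)$ and a long enough input $x$ of length $n$, let $m=\max(n^d,|S_x|)$. We compute an integer $T$ with
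$$t(n)\le T\le m\,s(m)^{1/c}.$$
If $t$ is efficiently computable, take $T=t(n)$. Otherwise, find the number $\lambda$ of Lemma 2 by binary search with the bounded problem as an oracle, and take $T=\lfloor(\lambda m^a)^{1/c}\rfloor$.

Let $K$ be the least power of two that is at least $T+m$. Then $K\le4m\,s(m)^{1/c}$, and $x\in L$ if and only if $S_x$ accepts an oracle of size at most $K$.

If $K\le16m^2$, this question is in PSPACE. It therefore reduces to the bounded problem [Lib05, Theorem 20].

If $K>16m^2$, then $4m<\sqrt K$, which gives $s(m)>K^{c/2}\ge K^{2a}$. In particular, $K\le2^m$. Build the instance of Lemma 3 or Lemma 4, and set $k=K^a$. By (i) and (ii), it has a plan of size at most $k$ if and only if $x\in L$. □

**Corollary 1** *For each of these three representations:*

1. *if $s(n)^2\le s(n^d)$ for some $d$ and all large $n$, the bounded problem is complete for $\bigcup_d\mathrm W(s(n^d))$ under Turing reductions;*
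2. *under (D), it is NEXP-complete;*
3. *if PSPACE $\subseteq$ P/poly, it is PSPACE-complete;*
4. *if PSPACE $\not\subseteq$ P/poly and the problem is in EXPTIME, then there is a constant $b$ such that every language in NP has an algorithm running in time $O(2^{n^b})$ that is correct on all inputs of infinitely many lengths.*

*Proof.* In the first claim, iterating the hypothesis absorbs the exponent $c$. For the second, take $t(n)=2^{n^d}$ for each $d$. In the third, $s$ is polynomially bounded.

For the last claim, let $L\in$ NP. A system that checks a Cook–Levin tableau held by the oracle has size at most $m=n^2$ for large $n$. A correct tableau has a circuit of size $n^g$, where $g$ depends on $L$. Let $K$ be the least power of two above $n^g+m$. The simulating instance and the bound $K^a$ have length $m^{O(1)}$, with an exponent independent of $L$. Since $s$ is nondecreasing and not polynomially bounded, $s(n^2)>K^{2a}$ for infinitely many $n$. On these lengths, the exponential-time algorithm for the bounded problem decides $L$. □

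## 4.2 Plans with Repeated States

If states may repeat, a time/action circuit of size $k$ can describe a plan of length exponential in $k$, and so doubly exponential in the input length. The instance cannot count that far. With a secret, it can force the plan to do the counting.

Let $K$ be a power of two and $\ell=\log K$. A *pass* is a pair $(r,w)$ of a key and a string of $K$ bits. We read $w$ as a number modulo $2^K$, with position 0 least significant. A *round* is a sequence of $K^2$ passes with the same key. The string *expected* after $w$ is $w+1$ if $w$ ends a round, and $w$ otherwise.

**Definition 2** *A listing is a finite sequence of rounds, divided into one nonempty segment for each key, in order, such that:*

1. *each segment begins with the string $0^K$, and a round ends its segment if and only if its last string is $1^K$;*
2. *in the segment of $r$, every string but the first agrees with the expected one in position $\Gamma(r)$.*

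*A segment is exact if every string but the first equals the expected one.*

An exact segment has one round for each $w\in\{0,1\}^K$, in increasing order. If all segments are exact, the key and the string of pass number $\tau$ are fields of the binary representation of $\tau$, when passes are numbered from zero.

**Lemma 5** *If a circuit of size $\sigma$ maps each $\tau$ to pass number $\tau$ of a listing with no exact segment, then $s^*(m)\le(\sigma Km)^{O(1)}$.*

*Proof.* The listing has at most $2^\sigma$ passes, and their number can be built into a circuit. Let $D(r,e)$ ask a SAT gate whether there is a $\tau$ such that passes $\tau$ and $\tau+1$ exist, both have key $r$, and the second string differs from the expected one in position $e$. This circuit has size $(\sigma Km)^{O(1)}$.

By Definition 2, $D(r,\Gamma(r))=0$ for every $r$. Since no segment is exact, every $r$ has some $e$ with $D(r,e)=1$. No distribution therefore satisfies Lemma 1 with $\eta=1/(2K)$. □

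We also use a result of Cai and Furst [CF91], based on Barrington's theorem [Bar89]. For every $L\in$ PSPACE there are a polynomial $T$ and a polynomial-time function $\rho$, with values in the symmetric group $S_5$, such that $x\in L$ if and only if
$$\rho(x,0)\,\rho(x,1)\cdots\rho(x,2^{T(|x|)}-1)\ne\mathrm{id}. \tag{2}$$
By padding, the same holds for $L\in$ EXPSPACE, with $T$ and the running time of $\rho$ bounded by $2^{|x|^{O(1)}}$.

**Theorem 3** *Under (O), the bounded problem for the time/action representation is EXPSPACE-complete if plans may repeat states.*

*Proof.* For membership, try all circuits of size at most $k$, and execute each for at most $2^k$ steps.

For hardness, take $L$, $T$, and $\rho$ as above. Call $w\in\{0,1\}^K$ *valid* if its $T$ most significant bits form a number $t$ and the others form the computation tableau of $\rho(x,t)$, padded with zeros. Here $K=2^{|x|^{O(1)}}$ is large enough to hold both. Each $t$ occurs in exactly one valid string. An algorithm with polynomial memory can test validity, and find $\rho(x,t)$, with $O(K)\le K^2$ accesses to bits of $w$.

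The program reads passes and checks that they form a listing. For this it only needs the key, the position in the round, a carry bit, and a few flags. In each round it runs the validity test, serving one access from each pass. If the test succeeds, it multiplies a register by the permutation found. At the end of each segment, it rejects if the register holds the identity, and otherwise resets the register to the identity. It accepts after the last segment. On an exact segment, the register computes the product in (2).

Let $m\ge|x|$. If $x\in L$, the listing whose segments are all exact gives a plan of size $(Km)^{O(1)}$. Let $k$ be this bound.

If $x\notin L$, the listing read by a plan has no exact segment. All passes take the same time, so a plan of size at most $k$ gives a circuit of size $(Km)^{O(1)}$ that computes them. By Lemma 5, $s^*(m)\le(Km)^{O(1)}$. This contradicts (O) when $m$ is a large enough polynomial in $|x|$. □

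## 4.3 Linear Temporal Logic

### 4.3.1 The Next State Representation

A plan can always be shortened so that no state repeats, but an LTL model cannot. This alone makes the problem hard, as it does for simple paths under regular constraints [MW95].

**Theorem 4** *The bounded problem for LTL models in the next state representation is NEXP-complete.*

*Proof.* For membership, guess the circuits and unfold the two sequences. They have at most exponential length, so the formula can be checked in exponential time.

For hardness, take an explicit formula $\varphi_x$ and the following program. For each variable, it reads a value and *marks* the pair $(l,j)$ for every clause index $j$, where $l$ is the literal made false. Then, for each clause $j$, it reads a choice of a literal $l$ of that clause and marks $(l,j)$. A run marks no pair twice exactly when all chosen literals are true. Such a run exists if and only if $\varphi_x$ is satisfiable.

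Encode each step of a run by two states. The first contains the configuration, the bit offered to it, and the gate values of a circuit that computes the next configuration and the marked pair. The second contains only the marked pair or, if there is none, a copy of the configuration. Tags distinguish these three kinds of states, and unused variables are false. After the run, one further state repeats forever.

An LTL formula of polynomial size has exactly these sequences as its models. It fixes the first configuration, uses $\mathbf X$ and $\mathbf{XX}$ under $\mathbf G$ to relate each state of the first kind to the following two, and keeps the final state unchanged.

No configuration occurs twice in a run. The states before the final one are therefore distinct if and only if no pair is marked twice. They must all lie in the initial part of the model. Hence a model with a next state representation exists if and only if $\varphi_x$ is satisfiable. If there are $v$ variables, lookup tables of total size at most $k=2^{3v}$ represent it. □

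Theorem 27 of [Lib05] states that the bounded problem for LTL is in P if P = PSPACE. Its proof turns an arbitrary ultimately periodic model into a circuit, which is possible only in the time/state representation. It does not cover the case above, so no separation follows from Theorem 4.

### 4.3.2 The Time/State Representation

These models may be doubly exponentially long, like the plans of Section 4.2. The complexity is however limited by the number of nested operators in the formula.

We use "until" to quantify over blocks of time, following the idea of [Lib05, Lemma 3]. Define
$$[B',B]\psi=(B'\to\psi)\,\mathbf U\,\mathbf XB,\qquad\langle B',B\rangle\psi=\neg[B',B]\neg\psi .$$
Let $t'$ be the first time after $t$ at which $B$ holds, and suppose that $B'$ is false at $t'-1$. Then $[B',B]\psi$ holds at $t$ if and only if $\psi$ holds at all $B'$-points of the interval $[t,t')$. Dually, $\langle B',B\rangle\psi$ says that $\psi$ holds at some such point. Each formula contains $\psi$ only once, so these operators can be nested polynomially many times.

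**Theorem 5** *The bounded problem for LTL models in the time/state representation is in AEXP(poly). Under (O), it is AEXP(poly)-complete.*

*Proof.* Membership: guess the circuits and the lengths $N_1,N_2\le2^k$ of the two parts. A time point reduces to a number below $N_1+N_2$. Evaluate the formula recursively. For $\psi\mathbf U\chi$, guess an offset of at most $N_1+N_2$ at which $\chi$ holds, and check $\psi$ universally at all smaller offsets. Each connective costs a constant number of alternations and time polynomial in $k$.

Hardness: let $L\in$ AEXP(poly). Quantify over the choices made in each alternation phase, and then existentially over the computation tableau. This gives an explicit family such that
$$x\in L\iff Q_Aw_A\cdots Q_1w_1\;.\;\varphi_x(w_A\cdots w_1).$$
After padding, $A$ is a polynomially bounded power of two and each block $w_h$ has $K/A$ bits. The block $w_1$ is the least significant. We build a formula whose models encode listings, with $m\ge|x|$.

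*Layout.* The variables are a key $r$, a counter $(j,i,y)$, and three bits $\mathit{bit}$, $\mathit{carry}$, and $\mathit{done}$. Here $j<K^2$ numbers the pass in its round, $i<K$ is a position, and $y=y_g\cdots y_0$, where $g$ is fixed below. A *cell* is an interval in which $y$ runs once through all its values. The *final state* has only $\mathit{done}$ true. A formula of polynomial size imposes the following conditions.

- Initially $r$ and the counter are zero, and $\mathit{done}$ is false. Eventually $\mathit{done}$ is true, and from then on the state is final.
- Before that, the counter increases by one at each step, modulo its range.
- The values of $\mathit{bit}$ and $\mathit{carry}$ are constant in a cell. The carry is true in the first cell of a pass. In each later cell, it is the value of $\mathit{carry}\wedge\mathit{bit}$ in the previous one.
- If $\mathit{carry}\wedge\mathit{bit}$ holds at the last point of a round, the key increases, or the final state is entered if the key was the last one. The key and $\mathit{done}$ change in no other way.

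The string of a pass is given by the values of $\mathit{bit}$ in its $K$ cells. Let $\mathit{Cell}$, $\mathit{Pass}$, and $\mathit{Round}$ stand for $y=0$, $(i,y)=0$, and $(j,i,y)=0$. All three hold in the final state. Every formula used below as $B$ or $B'$ implies $y_0=0$, so the condition on $t'-1$ is met at all times before the final state.

*Polynomial-space predicates.* We need three predicates of $(r,j,i)$: that $i=\Gamma(r)$, that variable $i$ occurs positively in clause $j$, and that it occurs negatively. Each is expressed by a QBF of polynomial size with free variables $r,j,i$ [SM73]. Pad the three to a common list of quantified variables $y_g,\dots,y_1$, with $y_1$ innermost.

Let $Z_h$ stand for $y_h=\dots=y_0=0$. Start from the matrix and, for $h=1,\dots,g$, apply $[Z_{h-1},Z_h]$ if $y_h$ is universal and $\langle Z_{h-1},Z_h\rangle$ if it is existential. By induction on $h$, the result gives the value of the predicate at the first point of each cell. Call the three formulae $\mathit{Sec}$, $\mathit{Pos}$, and $\mathit{Neg}$.

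*The secret check.* Let $\mathit{Spot}=\mathit{Cell}\wedge\mathit{Sec}$, which holds once in every pass. The bit expected in the same position of the next pass is
$$\mathit{exp}=\mathit{bit}\oplus(\mathit{carry}\wedge j=K^2-1).$$
We require
$$\mathbf G\Big(\neg\mathit{done}\wedge\mathit{Spot}\to\big(\mathit{exp}\equiv\mathbf X(\neg\mathit{Spot}\;\mathbf U\;(\mathit{Spot}\wedge\mathit{bit}))\big)\Big). \tag{3}$$

*The outer quantifiers.* For $0\le h\le A$, let
$$B_h=\mathit{Round}\wedge[\mathit{Cell},\mathit{Pass}](i<hK/A\to\neg\mathit{bit}).$$
This formula holds at the start of a round whose first string has its $h$ lowest blocks equal to zero. It also holds in the final state. Let
$$\Theta_0=[\mathit{Pass},\mathit{Round}]\,\langle\mathit{Cell},\mathit{Pass}\rangle\big((\mathit{Pos}\wedge\mathit{bit})\vee(\mathit{Neg}\wedge\neg\mathit{bit})\big).$$
Let $\Theta_h$ be $[B_{h-1},B_h]\Theta_{h-1}$ if $Q_h$ is universal, and $\langle B_{h-1},B_h\rangle\Theta_{h-1}$ otherwise. We require $B_A\wedge\Theta_A$ at time 0 and after every increase of the key. The whole formula has polynomial size.

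*Correctness.* The layout and $B_A$ give the first condition of Definition 2. Within a segment, (3) is the second condition. At the last pass of a segment, (3) holds automatically: $\mathit{exp}$ is false, and so is $\mathit{bit}$ throughout the next pass or in the final state. The models therefore encode exactly the listings in which $\Theta_A$ holds at the start of every segment.

Consider an exact segment. At the start of a round, $\Theta_0$ says that its string satisfies every clause. The point following the segment satisfies every $B_h$. By induction, at each $B_h$-point of the segment, $\Theta_h$ gives the value of $Q_hw_h\cdots Q_1w_1.\varphi_x$ for the current higher blocks. Hence $\Theta_A$ holds at the start of the segment if and only if $x\in L$.

If $x\in L$, take the listing whose segments are all exact as the initial part, and the final state as the period. A time point in the initial part is the binary number $(r,w,j,i,y)$, from which the state is computed by a circuit of size $(Km)^{O(1)}$. Let $k$ bound the size of this model.

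If $x\notin L$, no model has an exact segment. The period of a model contains only the final state, so its listing lies in the initial part. A model of size at most $k$ thus gives a circuit of size $(Km)^{O(1)}$ for the passes. By Lemma 5, this contradicts (O) when $m$ is a large enough polynomial in $|x|$. □
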